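# Which Symmetries Allow Uniform Probability Estimation, Prediction, and Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over an unrestricted alphabet, one can estimate combined probabilities, predict patterns, and compete with the best label-invariant classifier, all uniformly over distributions. We determine every symmetry for which this is possible. For an arbitrary permutation group on a countably infinite alphabet, the minimax $\ell_1$ error of combined-probability estimation has order $\min\{1,\sqrt{\log\pi(n)/n}\}$, where $\pi(n)$ counts unordered samples of size $n$ up to symmetry. This order is $n^{-1/(2w+2)}$ for a positive integer $w$, an inverse power of an iterated logarithm, or a constant. Uniform estimation, prediction, and competitive classification are possible for exactly the same groups: up to closure, the automorphism groups of $\omega$-categorical monadically stable structures. For every other group, all three errors eventually exceed an absolute constant.

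**Keywords:** Good-Turing estimators, competitive classification, invariance, permutation groups, monadic stability

## 1. Introduction

No finite sample suffices to learn all distributions over an infinite alphabet. Much of large-alphabet statistics avoids this obstacle through symmetry: the goal is changed to doing as well as any procedure that ignores the names of the symbols.

Acharya, Jafarpour, Orlitsky, and Suresh (2013) showed how far this idea reaches. The combined probabilities of the symbols of each multiplicity can be estimated to $\ell_1$ distance $\widetilde\Theta(n^{-1/4})$ for all distributions, and uniform guarantees for prediction and classification follow.

These results assume that all relabelings are symmetries. Alphabets of word pairs, ranked values, or species in a taxonomy have fewer symmetries, and a procedure that respects only those is harder to compete with. We ask which symmetries still permit uniform guarantees, and what determines the rate. Allowing an arbitrary permutation group, we:

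1. Determine the minimax error of combined-probability estimation up to a constant factor, and express it through the number of profiles.
2. List all possible rates, and attain each with an explicit recursive Good-Turing estimator.
3. Show that the per-symbol redundancy of patterns and the regret of competitive classification vanish exactly when the estimation error does, and that the three are polynomially related.
4. Identify the groups for which they vanish, and prove an absolute constant lower bound for all others.

Sections 2, 3, and 4 give the definitions, earlier work, and results for the three problems. Section 5 describes the estimator and the lower bounds. The appendices contain the remaining proofs.

## 2. Probability estimation

### 2.1. Background

Let $G$ be a group of permutations of a countable alphabet $\mathcal X$, and let $X^n$ be drawn i.i.d. from a distribution $p$ on $\mathcal X$. Write $N(x)$ for the multiplicity of $x$ in the sample. The group acts on multiplicity functions by $(gN)(gx)=N(x)$. The orbit of $N$ is the *profile* of the sample, and $\pi_G(n)\le\infty$ is the number of profiles of size $n$.

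The orbits on $\mathcal X$ of the stabilizer $G_N=\{g\in G:gN=N\}$ are the *cells* of the sample. An estimate of $p$ that depends on $N$ and respects $G$ is constant on each cell. Its natural target is therefore the *combined probability* $M_O=p(O)$ of each cell $O$. Define

$$\mathsf E_n(G)=\inf_{\widehat M}\ \sup_p\ \mathbb E\sum_O|\widehat M_O-M_O|\ \le 1,$$

where the infimum is over all estimators, invariant or not. For the group $S_\infty$ of all permutations of $\mathbb N$, a cell consists of the symbols of one multiplicity, and profiles are integer partitions.

The *closure* of $G$ consists of the permutations that agree on each finite set with some element of $G$. Passing to the closure changes none of the quantities in this paper, so we assume that $G$ is closed. Asymptotic constants may depend on $G$ unless called absolute. We write $\log^{(j)}$ for the $j$-fold natural logarithm, with $\log^{(0)}n=n$.

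### 2.2. Previous results

For $S_\infty$, the estimator of Good (1953) was analyzed by McAllester and Schapire (2000) and Drukh and Mansour (2004). Acharya et al. (2013) smoothed it and obtained the optimal high-probability rates, $\widetilde\Theta(n^{-1/4})$ in $\ell_1$ and $\widetilde\Theta(n^{-1/2})$ in KL divergence. Orlitsky and Suresh (2015) used this to compete with oracle estimators. Han et al. (2025) found the optimal regret against the permutation oracle, up to logarithmic factors.

The closest antecedent of our formula is due to Hao and Orlitsky (2020). They related the error to the entropy of the profile, again for $S_\infty$ and up to logarithms. Falahatgar et al. (2020) studied competitive estimation for $n$-grams. We know of no earlier characterization over general groups.

On the combinatorial side, Braunfeld (2022) described the subexponential growth rates of the number of orbits on $n$-element sets and connected them with monadic stability. Since $\pi_G$ is such a count for an auxiliary group, the possible orders of $\log\pi_G$ below are already in that work. Our contribution is that they govern the statistical problems.

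### 2.3. New results

**Definition 1** *The* nested *groups, each with a* type *$(h,w)$, are generated by the following rules.*

- *The trivial group on $w\ge1$ points has type $(0,w)$.*
- Product. *$G_1\times G_2$, acting on the disjoint union of the alphabets, has the lexicographically larger of the two types. The exception is that $(0,w_1)$ and $(0,w_2)$ give $(0,w_1+w_2)$.*
- Copies. *If $H$ acts on $\mathcal Y$ and has type $(h,w)$, then $H\wr S_\infty$ has type $(h+1,w)$. This group acts on $\mathbb N\times\mathcal Y$ by permuting the copies of $\mathcal Y$ and applying a separate element of $H$ in each.*
- Finite extension. *A permutation group that contains a nested group with finite index has the same type.*

We call $h$ the depth. It is positive exactly when the alphabet is infinite. Let

$$\rho_{h,w}(n)=\begin{cases}n^{-1/(2w+2)}&\text{if }h=1,\\[2pt] (\log^{(h-1)}n)^{-1/(2w)}&\text{if }h\ge2.\end{cases}$$

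**Theorem 2** *For every permutation group $G$ on a countably infinite alphabet,*

$$\mathsf E_n(G)=\Theta\left(\min\left\{1,\sqrt{\frac{\log\pi_G(n)}{n}}\right\}\right).$$

*More precisely, there is an absolute constant $c_0>0$ such that:*

*(a) If $G$ is nested of type $(h,w)$, then $\mathsf E_n(G)=\Theta(\rho_{h,w}(n))$ and $\log\pi_G(n)=\Theta(n\rho_{h,w}(n)^2)$.*

*(b) Otherwise, $\mathsf E_n(G)\ge c_0$ and $\log\pi_G(n)\ge c_0n$ for all large $n$.*

In particular, the type does not depend on how the group is constructed. The rates are also isolated: no symmetry has a rate strictly between $n^{-1/4}$ and $n^{-1/6}$.

**Example 3**

| Symbols | Symmetries | Order of $\mathsf E_n$ |
|---|---|---|
| Words | All relabelings | $n^{-1/4}$ |
| (Species, site), with $w$ named sites | Relabel the species | $n^{-1/(2w+2)}$ |
| (Genus, species) | Relabel genera, and species within each genus | $(\log n)^{-1/2}$ |
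| (Family, genus, species) | Likewise, on three levels | $(\log\log n)^{-1/2}$ |
| Word pairs | Relabel the vocabulary | $1$ |
| Rational numbers | Increasing bijections | $1$ |
| Integers | Shifts | $1$ |

The first four rows follow from Definition 1. The last three are checked in Appendix B.5.

## 3. Prediction

### 3.1. Background

The *pattern* $\Psi^n$ is the $G$-orbit of the ordered sample $X^n$. For increasing bijections, for example, it is the sequence of ranks. The per-symbol redundancy is

$$\mathsf R_n(G)=\frac1n\inf_q\sup_pD(p_{\Psi^n}\,\|\,q).$$

By the chain rule, this is the least average excess log-loss in predicting $\Psi^{i+1}$ from $\Psi^i$ over $n$ steps, relative to a predictor that knows $p$.

### 3.2. Previous results

For $S_\infty$, Orlitsky, Santhanam, and Zhang (2004) proved $\mathsf R_n=\mathcal O(n^{-1/2})$ by counting profiles. Acharya, Das, and Orlitsky (2012) improved this to $\widetilde{\mathcal O}(n^{-2/3})$. Dhulipala and Orlitsky (2006) showed that the redundancy no longer vanishes for Markov sources. We keep the source i.i.d. and vary the symmetry.

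### 3.3. New results

The counting argument applies to every group. We prove a converse: whenever it fails to give vanishing redundancy, so does every other method.

**Theorem 4** *If $G$ is nested of type $(h,w)$ with $h\ge1$, then for some $b=b(G)$ and all large $n$,*

$$\rho_{h,w}(n)^b\le\mathsf R_n(G)=\mathcal O\big(\rho_{h,w}(n)^2\big).$$

*If $G$ is not nested, then $\mathsf R_n(G)\ge c_0$ for all large $n$.*

## 4. Classification

### 4.1. Background

A possibly randomized classifier $S$ receives $n$ i.i.d. examples from a distribution $P$ on $\mathcal X\times\{\pm1\}$ and predicts the class of a new symbol. Let $\mathcal E^S_P(n)$ be its error probability. Call $S$ *invariant* if the law of its output is unchanged when the same $g\in G$ is applied to all training symbols and the test symbol. The regret of competitive classification is

$$\mathsf C_n(G)=\inf_S\sup_P\Big[\mathcal E_P^S(n)-\inf_{S'\text{ invariant}}\mathcal E_P^{S'}(n)\Big].$$

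The competitor $S'$ is chosen with knowledge of $P$, and both classifiers receive the same number of examples.

### 4.2. Previous results

Comparison with the best permutation-invariant rule goes back to Hannan and Robbins (1955); see Liang and Han (2025) for recent results. For $S_\infty$, with a training sequence of fixed length from each class, Acharya et al. (2013) placed the regret between $\widetilde\Omega(n^{-1/3})$ and $\widetilde{\mathcal O}(n^{-1/5})$.

Other learning models are characterized by notions from model theory. PAC learning corresponds to the absence of the independence property (Laskowski, 1992), and online learning to stability (Chase and Freitag, 2019).

### 4.3. New results

**Theorem 5** *If $G$ is nested of type $(h,w)$ with $h\ge1$, then for some $b=b(G)$ and all large $n$,*

$$\rho_{h,w}(n)^b\le\mathsf C_n(G)=\mathcal O\big(\rho_{h,2w}(n)\big)=\mathcal O\big(\rho_{h,w}(n)^{1/2}\big).$$

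*If $G$ is not nested, then $\mathsf C_n(G)\ge c_0$ for all large $n$.*

Unlike Theorem 2, Theorems 4 and 5 determine the rates only up to a power. For $S_\infty$ itself, the specialized bounds quoted above are sharper. The constant $c_0$ is very small, and we have not optimized it.

A structure is *monadically stable* if its theory remains stable when arbitrary subsets are named. A countable structure is *$\omega$-categorical* if its automorphism group has finitely many orbits on sequences of each length. The three theorems, together with the classification of Lachlan and Bodor (Fact 16), give the following.

**Corollary 6** *For a closed permutation group $G$ on a countably infinite alphabet, the following are equivalent.*

1. *Combined probabilities can be estimated uniformly: $\mathsf E_n(G)\to0$.*
2. *Patterns can be predicted uniformly: $\mathsf R_n(G)\to0$.*
3. *A uniformly competitive classifier exists: $\mathsf C_n(G)\to0$.*
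4. *The number of profiles is $e^{o(n)}$.*
5. *$G$ is nested.*
6. *$G$ is the automorphism group of an $\omega$-categorical monadically stable structure.*

## 5. Analysis of probability estimation

Sections 5.1–5.4 build the estimator along the construction of a nested group. Section 5.5 gives the matching lower bound. Section 5.6 treats all remaining groups.

### 5.1. Poisson sampling

With a $\mathrm{Poi}(n)$ number of samples, the multiplicities are independent. The next lemma returns to exactly $n$ samples at a constant cost.

**Lemma 7** *If $p(W)\le2/3$ and $F\ge0$ depends only on the multiplicities in $W$, then $\mathbb EF\le5\,\mathbb E_{\rm Poi}F$.*

We also use a bound on empirical frequencies. Let $V_i\sim\mathrm{Bin}(n,q_i)$ and $t_i\sim\mathrm{Bin}(n,p_i)$, where $q_i\le p_i$ and $\sum_ip_i\le1$. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E\sum_i\Big|\frac{V_i}n-q_i\Big|\mathbb 1\{t_i>T\}\le\sum_i\sqrt{\frac{q_i}n\cdot\frac{np_i}T}\le T^{-1/2}.\tag{1}$$

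### 5.2. Proposed estimator for depth one

Let $G_w$ act on $\mathbb N\times[w]$ by permuting the first coordinate. Copy $i$ has a multiplicity vector $N_i\in\mathbb Z_{\ge0}^w$. The cells are the nonempty sets $\{(i,a):N_i=\mu\}$, indexed by a vector $\mu$ and by $a\in[w]$.

Fix $a$, and let $U(\mu)=\sum_i\mu_a\mathbb 1\{N_i=\mu\}$. The empirical estimate of $M_{\mu,a}$ is $U(\mu)/n$. The Good-Turing estimate is $U(\mu+e_a)/n$, where $e_a$ is a unit vector. We smooth their difference over a window that grows with $\mu_a$. Put

$$\epsilon=n^{-1/(2w+2)},\qquad L=\epsilon^{-2},\qquad r(j)=1+\lfloor\epsilon j\rfloor,$$

and, with $r=r(\mu_a)$, define

$$n\widehat M_{\mu,a}=U(\mu)+\frac{\mathbb 1\{\|\mu\|_\infty\le L\}}{r^2}\sum_{s=0}^{r-1}\big[U(\mu+(r+s)e_a)-U(\mu+se_a)\big].\tag{2}$$

Smoothing over nearby multiplicities follows Acharya et al. (2013), who estimate a ratio of expectations. Yi (2026) also smooths the Good-Turing correction directly.

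**Lemma 8** *Estimator (2) has expected $\ell_1$ error $\mathcal O(\epsilon)$ for every $p$. Moreover, $\log\pi_{G_w}(n)=\mathcal O(n\epsilon^2)$.*

### 5.3. Adding a level

Let $G=H\wr S_\infty$. Let $N_i$ be the multiplicity function of copy $i$, and $t_i$ its total. Define the *kind* of the symbol $(i,y)$ as the $H$-orbit of the pair $(N_i,y)$.

Two symbols lie in the same cell exactly when they have the same kind. Indeed, $G_N$ preserves kinds. Conversely, suppose $g\in H$ maps $(N_i,y)$ to $(N_j,y')$. If $i\ne j$, exchange the two copies using $g$ and $g^{-1}$. If $i=j$, apply $g$ within that copy.

Given a threshold $T$, the estimator has two parts.

- For a kind with $t_i\le T$, use Good-Turing in leave-one-out form. Report the fraction of indices $j$ for which $X_j$ has that kind relative to the other $n-1$ samples.
- In each copy with $t_i>T$, run the estimator for $H$ on its $t_i$ samples and multiply by $t_i/n$. Then add the estimates that belong to the same cell of $G$.

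**Lemma 9** *Let $1\le T\le n$ be an integer and $\Pi=\sum_{t\le T+1}\pi_H(t)$. Then*

$$\mathsf E_n(G)\le(T+1)\Pi\sqrt{\frac{6T+7}n}+\frac1{\sqrt T}+\sup_{t>T}\mathsf E_t(H),$$

$$\frac{\log\pi_G(n)}n\le\frac{\Pi\log(n+1)}n+\frac{\log(eT)}T+\sup_{t>T}\frac{\log\pi_H(t)}t.$$

### 5.4. Proof of the upper bounds in Theorem 2(a)

We use induction on the construction. A group on $w$ points has $\mathsf E_n\le\sqrt{w/n}$, by empirical frequencies, and $\pi(n)\le(n+1)^w$.

Enlarging a group merges cells and merges profiles, so it increases neither quantity. This handles finite extensions. With Lemma 8, it also handles $H\wr S_\infty$ when $H$ has depth zero.

For a product, apply each factor's estimator to the samples in its alphabet, and multiply by their fraction of the whole sample. This gives

$$\mathsf E_n(G_1\times G_2)\le\frac2{\sqrt n}+\sum_{j=1}^2\max_{1\le t\le n}\frac tn\,\mathsf E_t(G_j).$$

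Also $\pi_{G_1\times G_2}(n)=\sum_t\pi_{G_1}(t)\pi_{G_2}(n-t)$. Both claims follow, because $t\rho(t)$ and $t\rho(t)^2$ are eventually increasing and smaller types have smaller rates.

Finally, let $G=H\wr S_\infty$ have depth $h\ge2$. Take $T=\lfloor c(\log n)^{(w+1)/w}\rfloor$ if $h=2$, and $T=\lfloor c\log n\rfloor$ if $h>2$. For small $c$ and large $n$, the induction hypothesis gives $\Pi\le n^{1/4}$. In both cases $\rho_{h-1,w}(T)=\Theta(\rho_{h,w}(n))$ and $\rho_{h-1,w}(T)\ge T^{-1/4}$. The two bounds in Lemma 9 are therefore $\mathcal O(\rho_{h,w}(n))$ and $\mathcal O(\rho_{h,w}(n)^2)$. ∎

### 5.5. Lower bounds for nested groups

Estimation is hard when the sample has many cells. The next lemma shows how large random multiplicities must be to create them.

**Lemma 10** *Let $G$ be nested of type $(h,w)$ with $h\ge1$. There are $c>0$ and $b\ge1$ such that, for every large $k$, some set $A$ with $k\le|A|\le2k$ has the following property. Let $L\ge b(\log^{(h-1)}k)^{1/w}$. Let $N$ vanish outside $A$ and be i.i.d. geometric on $\{0,1,\dots\}$ with mean $L$ on $A$. Let $Z$ count the cells whose symbols have multiplicity at least $L$. Then*

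*(i) every profile has probability at most $e^{-ck}$, and*

*(ii) $\Pr(Z<ck)\le e^{-\sqrt k}$.*

**Proof of the lower bounds in Theorem 2(a).** Write $\rho=\rho_{h,w}(n)$. Apply Lemma 10 with $k=\lfloor n\rho^2/(2b)\rfloor$ and $L=n/|A|$. Its hypothesis holds because $L\ge b\rho^{-2}\ge b(\log^{(h-1)}k)^{1/w}$.

Draw $p$ uniformly from the simplex on $A$. Then $N$ is uniform over the multiplicity functions on $A$ with total $n$. This is the geometric law conditioned on its total being $n$. With $n'=n+|A|\le2n$, the conditioning event has probability

$$\frac{|A|}{n'}\Pr\big(\mathrm{Bin}(n',n/n')=n\big)\ge(2n+1)^{-2}.$$

Since $k=\Omega(\sqrt n)$, part (i) gives $\log\pi_G(n)=\Omega(k)=\Omega(n\rho^2)$. Part (ii) gives $Z\ge ck$ with probability at least $1/2$.

Given the sample, $M_O$ has the law $\mathrm{Beta}(\alpha,n'-\alpha)$, where $\alpha=\sum_{x\in O\cap A}(N(x)+1)$. All but at most one of the cells counted by $Z$ satisfy $L\le\alpha\le n'/2$. For these cells the posterior is log-concave, with variance

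$$\frac{\alpha(n'-\alpha)}{n'^2(n'+1)}\ge\frac L{12n^2}.$$

By Fact 15(a), every estimator has posterior expected error $\Omega(\sqrt L/n)$ on each of them. Hence $\mathsf E_n(G)=\Omega(k\sqrt L/n)=\Omega(\rho)$. ∎

### 5.6. Lower bounds for all other groups

One obstruction serves for all three problems: a set of symbols with few partial symmetries.

**Definition 11** *For disjoint finite sets $A,B\subseteq\mathcal X$, let $\Gamma(A,B)$ be the set of injections from subsets of $A$ into $A$ that extend to some $g\in G$ with $gB=B$. The pair is a $(k,\Lambda)$-*frame *if $|A|=k$, $1\le|B|\le k^{2/3}$, and $|\Gamma(A,B)|\le\Lambda^k$.*

**Lemma 12** *(a) A group that is not nested has a $(k,5)$-frame for every large $k$.*

*(b) A nested group of depth $h\ge1$ has a $(k,(\log^{(h-1)}k)^b)$-frame for some $b$ and every large $k$.*

On a frame, we can choose probabilities so that anyone who knows them can identify almost every symbol from the pattern. Invariance then costs the competitor almost nothing, while the learner faces about $k/2$ unknown bits.

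**Lemma 13** *There is an absolute constant $K$ with the following property. If $G$ has a $(k,\Lambda)$-frame with $\Lambda\ge2$ and $k\ge K$ even, and if $n\ge\Lambda^Kk$, then*

$$\mathsf E_n(G)\ge\frac1K\sqrt{\frac kn},\qquad\mathsf R_n(G)\ge\frac k{Kn},\qquad\mathsf C_n(G)\ge\frac1K\sqrt{\frac kn}.$$

**Proof of Theorem 2(b).** Apply Lemmas 12(a) and 13 with the largest even $k\le5^{-K}n$. All three errors exceed an absolute constant for large $n$. The bound on $\pi_G$ follows from $n\mathsf R_n(G)\le\log\pi_G(n)$, proved in Appendix C. ∎

## Appendix A. Useful facts

### A.1. Probability

**Fact 14** (Rogers and Wagner; see Devroye et al., 1996, Theorem 24.2) *Let $f(\text{sample},x)\in\{0,1\}$ be independent of the order of the sample. Let $X$ be a fresh draw, and let $X^{-j}$ be $X^n$ without $X_j$. Then*

$$\mathbb E\Big(\frac1n\sum_jf(X^{-j},X_j)-\mathbb E[f(X^n,X)\mid X^n]\Big)^2\le\frac1n+6\Pr\big(f(X^n,X)\ne f(X^{-n},X)\big).$$

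**Fact 15** *(a) A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007). Its mean distance from any point is therefore at least $\sigma/4$.*

*(b) Every test between equally likely laws $P$ and $P'$ errs with probability at least $\frac14e^{-D(P\|P')}$ (Tsybakov, 2009, Lemma 2.6).*

### A.2. Model theory

These two facts are the only deep results from model theory that we use.

**Fact 16** (Lachlan, 1992; in this form, Bodor, 2020, Theorem 1.2) *The nested groups are exactly the automorphism groups of countable $\omega$-categorical monadically stable structures.*

**Fact 17** *Suppose a structure in a countable language is not monadically stable. Then there is a formula $\phi$ for which one of the following holds for every $m$, with suitable values of its fixed number of parameters.*

*(i) There are tuples $\bar b_1,\dots,\bar b_m$ and $2^m$ elements $a$ whose sets $\{i:\phi(\bar b_i,a)\}$ are distinct.*

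*(ii) There are elements $a_1,\dots,a_m$ whose sets $\{\bar x:\phi(\bar x,a_i)\}$ strictly increase with $i$.*

*(iii) There are elements $b_i,b'_j,a_{ij}$, for $i,j\le m$, such that $\phi(b_i,b'_j,a_{i'j'})$ holds exactly when $(i,j)=(i',j')$.*

An unstable theory has an unstable formula $\phi(\bar x,y)$ with $y$ a single variable. Either this formula has the independence property, which is (i), or its conjunction with a formula in $\bar x$ with parameters has the strict order property, which is (ii). See Shelah (1990, Theorems II.2.13 and II.4.7) and Simon (2015, Theorem 2.67). For stable theories, (iii) is Lemma 4.2.6 of Baldwin and Shelah (1985), as stated in Braunfeld (2022, Theorem 2.1). For each $m$ the assertions are first-order, so they hold in every model of the theory.

## Appendix B. Proofs of results in Section 5

### B.1. Proof of Lemma 7

Sampling $n$ times is Poisson sampling conditioned on the total. At multiplicities on $W$ that sum to $s$, the ratio of the two laws is therefore

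$$\frac{\Pr(\mathrm{Poi}(n-np(W))=n-s)}{\Pr(\mathrm{Poi}(n)=n)}\le\frac{(n/3)^{-1/2}}{1/(e\sqrt n)}<5.\qquad∎$$

### B.2. Proof of Lemma 8

Fix $a$ and let $\lambda_i=np(i,a)$. By (1), the cells with $\|\mu\|_\infty>L$ contribute at most $\epsilon$.

Below, sums over $\mu$ are restricted to $\|\mu\|_\infty\le L$, and we write $j=\mu_a$ and $r=r(j)$. We have $n(\widehat M_{\mu,a}-M_{\mu,a})=\sum_i(\xi_{i\mu}+\zeta_{i\mu})$, where

$$\xi_{i\mu}=(j-\lambda_i)\mathbb 1\{N_i=\mu\},\qquad\zeta_{i\mu}=\frac1{r^2}\sum_{s=0}^{2r-1}\sigma_s\,(j+s)\,\mathbb 1\{N_i=\mu+se_a\}.$$

Here $\sigma_s=-1$ for $s<r$, and $\sigma_s=1$ otherwise.

At most two copies have probability above $1/3$. Their terms are polynomially bounded and vanish unless $\|N_i\|_\infty\le4L\le4\sqrt n$. That event has probability $e^{-\Omega(n)}$, so these copies are negligible. The other copies can be split greedily into two sets, each of probability at most $2/3$. By Lemma 7, it suffices to show for such a set, under Poisson sampling, that

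$$\sum_\mu\mathbb E\Big|\sum_i(\xi_{i\mu}+\zeta_{i\mu})\Big|=\mathcal O(\epsilon n).$$

We bound each expectation by the absolute mean plus the standard deviations of $\sum_i\xi_{i\mu}$ and $\sum_i\zeta_{i\mu}$.

*Bias.* Fix a copy with $\lambda=\lambda_i>0$. Let $V\sim\mathrm{Poi}(\lambda)$ and $u(t)=t\Pr(V=t)$. The forward differences of $u$ are

$$\Delta u(t)=(\lambda-t)\Pr(V=t),\qquad\Delta^2u(t)=\frac{(t+1-\lambda)^2-(t+1)}{\lambda}\Pr(V=t+1).$$

Let $q$ be the probability that $N_i$ agrees with $\mu$ outside coordinate $a$. Then

$$|\mathbb E(\xi_{i\mu}+\zeta_{i\mu})|=\frac q{r^2}\Big|\sum_{s,s'=0}^{r-1}\big[\Delta u(j+s+s')-\Delta u(j)\big]\Big|\le q\sum_{t=j}^{j+2r-3}|\Delta^2u(t)|.$$

Since $r(\cdot)$ is nondecreasing, a given $t$ occurs for at most $2r(t)-2\le2\epsilon t$ values of $j$. The sum over $\mu$ is thus at most

$$2\epsilon\sum_tt\,|\Delta^2u(t)|=\frac{2\epsilon}\lambda\,\mathbb E\big[(V-1)_+\,|(V-\lambda)^2-V|\big]\le2\sqrt2\,\epsilon\lambda.$$

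The last step is Cauchy–Schwarz, with $\mathbb E(V-1)_+^2\le\lambda^2$ and $\mathbb E((V-\lambda)^2-V)^2=2\lambda^2$. Summing over copies gives at most $2\sqrt2\,\epsilon n$.

*Fluctuation of $\xi$.* By independence and Cauchy–Schwarz, the standard deviations sum to at most

$$\Big((L+1)^w\sum_{i,\mu}\mathbb E\xi_{i\mu}^2\Big)^{1/2}\le\sqrt{(L+1)^wn}=\mathcal O(\epsilon n),$$

because $L^w=\epsilon^2n$.

*Fluctuation of $\zeta$.* Since $j+2r\le3r/\epsilon$,

$$\sum_i\mathbb E\zeta_{i\mu}^2\le\frac3{\epsilon r^2}\,y_\mu,\qquad\text{where }y_\mu=\frac1r\sum_{s=0}^{2r-1}\mathbb EU(\mu+se_a).$$

For a given $t$, consider the $j$ with $j\le t<j+2r(j)$, and let $j_0$ be the least. There are at most $2r(j_0)$ of them, and each has $r(j)\ge r(j_0)$. The values $\mathbb EU(\cdot)$ sum to at most $n$, so $\sum_\mu y_\mu\le2n$.

Each value of $r(j)$ is taken at most $2/\epsilon$ times, so $\sum_j3/(\epsilon r(j)^2)\le10L$. By Cauchy–Schwarz, the standard deviations sum to at most $\sqrt{20L(L+1)^{w-1}n}=\mathcal O(\epsilon n)$. Summing over $a$ proves the error bound.

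*Profiles.* A profile is a multiset of nonzero vectors in $\mathbb Z_{\ge0}^w$. For every $s>0$, the generating function gives

$$\log\pi_{G_w}(n)\le sn+\sum_{\ell\ge1}\frac{(1-e^{-s\ell})^{-w}-1}{\ell}=sn+\mathcal O(s^{-w}).$$

Take $s=\epsilon^2$. ∎

### B.3. Proof of Lemma 9

Adding one occurrence of $y$ turns the kind of $(N_i,y)$ into a profile with one marked observed symbol. Hence there are at most $(T+1)\Pi$ kinds with total at most $T$.

For each of them, apply Fact 14 to the indicator that $x$ has that kind. Deleting $X_n$ changes the indicator only if $X_n$ lies in the copy of $X$ and that copy contains at most $T+1$ samples. By exchangeability, this has probability at most $(T+1)/n$. Each such kind therefore contributes expected error at most $\sqrt{(6T+7)/n}$.

Now let copy $i$ have probability $p_i$. Given $t_i>T$, its samples are i.i.d. from the conditional distribution on that copy. Its expected error is at most $|t_i/n-p_i|+(t_i/n)\mathsf E_{t_i}(H)$, up to an arbitrarily small slack in the infimum. Summing and using (1) proves the first bound.

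A $G$-profile is a multiset of nonempty $H$-profiles. Those of size at most $T$ can be chosen in at most $(n+1)^\Pi$ ways. List the others in any order. The partial sums of their sizes form a subset of $[n]$ with at most $n/T$ elements, and there are at most $(eT)^{n/T}$ such subsets. Given the sizes $t_1,t_2,\dots$, there are $\prod_j\pi_H(t_j)$ lists. Taking logarithms proves the second bound. ∎

### B.4. Proof of Lemma 10

We use induction on the construction. For a product, take $A$ in the factor of larger type.

Suppose $H$ has index $d$ in $G$. Each $G$-profile is a union of at most $d$ $H$-profiles. Since $[G_N:H_N]\le d$, each $G$-cell is a union of at most $d$ $H$-cells. Both conclusions persist with a smaller $c$.

Let $G=H\wr S_\infty$. We take $A=[m]\times A_0$ with $m=\lceil k/|A_0|\rceil$. For geometric multiplicities on $A_0$, let $\beta$ be the largest probability of an $H$-profile, and let $Z_H$ be the analogue of $Z$. We claim that $A_0$ can be chosen so that, for a constant $c'>0$,

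$$|A_0|=\mathcal O(\log k),\qquad m\beta\le\min\{\tfrac12,e^{-c'|A_0|}\},\qquad\mathbb EZ_H\ge c'|A_0|.\tag{3}$$

If $h=1$, let $A_0$ be all $w$ points. Then $\beta\le w!L^{-w}\le w!/(b^wk)$. A geometric variable with mean $L\ge1$ is at least $L$ with probability at least $1/4$. So (3) holds for large $b$.

If $h\ge2$, let $c_H$ be the constant for $H$, and apply the induction hypothesis with $s=\lceil(2/c_H)\log k\rceil$ in place of $k$. Its condition on $L$ holds for large $b$, since $\log^{(h-2)}s=\mathcal O(\log^{(h-1)}k)$. We obtain $s\le|A_0|\le2s$, $m\beta\le e^{-c_Hs/2}$, and $\mathbb EZ_H\ge c_Hs/2$. This proves (3).

The $G$-profile determines the multiset of the $m$ independent $H$-profiles. Its probability is therefore at most $m!\beta^m\le(m\beta)^m\le e^{-c'k}$, which proves (i).

By the description of cells in Section 5.3, $Z$ is the sum of $Z_H$ over the distinct $H$-profiles that occur. Given one copy, no other copy shares its profile with probability at least $1-m\beta\ge1/2$. Thus $\mathbb EZ\ge c'm|A_0|/2$. Changing one copy changes $Z$ by at most $|A_0|$, so McDiarmid's inequality gives

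$$\Pr(Z<c'k/4)\le e^{-c'^2m/8}.$$

Since $m=\Omega(k/\log k)$, this proves (ii). ∎

### B.5. Proof of Lemma 12

(a) We first find sets $A'$ and $B$ with $|A'|\ge2k$ and $|B|=\mathcal O(\sqrt k)$ such that:

> $(\star)$ If $g\in G$ fixes $B$ pointwise and maps some $V\subseteq A'$ onto itself, then $g$ fixes $V$ pointwise.

This holds if the points of $A'$ lie in distinct orbits of the pointwise stabilizer of $B$. It also holds if that stabilizer preserves a relation that linearly orders the finite set $A'$.

Suppose $G$ has infinitely many orbits on $\mathcal X^j$ for some $j$, and take $j$ minimal. Then the pointwise stabilizer of some $(j-1)$-tuple has infinitely many orbits on $\mathcal X$. Let $B$ consist of the entries of that tuple.

Otherwise, the structure whose relations are the orbits of $G$ on finite sequences is $\omega$-categorical and has automorphism group $G$. By Fact 16 it is not monadically stable, so Fact 17 applies. Put the parameters of $\phi$ in $B$, and let $A'$ consist of the elements called $a$.

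- In case (i), take $m=\lceil\log_22k\rceil$ and add the entries of the $\bar b_i$ to $B$. The points of $A'$ lie in distinct orbits.
- In case (ii), take $m=2k$. Strict inclusion of the defined sets is preserved and linearly orders $A'$.
- In case (iii), take $m=\lceil\sqrt{2k}\rceil$ and add the $b_i$ and $b'_j$ to $B$. The points of $A'$ lie in distinct orbits.

Add a point to $B$ if it is empty, and choose $A\subseteq A'\setminus B$ of size $k$. Suppose $g$ and $g'$ preserve $B$, agree on $B$, and map $V\subseteq A$ to the same set. Applying $(\star)$ to $g^{-1}g'$ shows that they agree on $V$. Counting domains, images, and permutations of $B$ gives $|\Gamma(A,B)|\le4^k|B|!\le5^k$ for large $k$.

The last three rows of Example 3 satisfy $(\star)$ directly, so Lemma 13 applies to them. For word pairs, take $B=\{(i,i):i\le m\}$ and $A'=[m]^2$. In the other two rows, every element of $G$ is increasing.

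(b) Let $\kappa_G(A)$ be the largest number of sequences of distinct elements of $A$ that lie in one orbit. Then $|\Gamma(A,B)|\le2^k\kappa_G(A)$ for any singleton $B$ outside $A$. It suffices to find $A$ of size $k$ with $\log\kappa_G(A)=\mathcal O(k\log^{(h)}k)$.

For $h=1$, use $\kappa_G(A)\le k!$. For larger $h$, use induction on the construction. In a product, work in a factor of depth $h$. A finite extension multiplies $\kappa$ by at most the index.

For $H\wr S_\infty$, take a set $A_0$ for $H$ of size $s=\lceil\log k\rceil$. Let $m=\lceil k/s\rceil$ and choose $A\subseteq[m]\times A_0$ of size $k$. A sequence equivalent to a given one is specified by the destination of each copy and an $H$-equivalent subsequence within it. Hence

$$\log\kappa_G(A)\le\log m!+m\log\kappa_H(A_0)=\mathcal O(k\log^{(h)}k).\qquad∎$$

### B.6. Proof of Lemma 13: construction and estimation

Let $\delta=e^{-256}/40$ and $Q=\lceil(2\Lambda)^{2/\delta}\rceil$. We first break the partial symmetries with a random coloring, as in the motion lemma of Russell and Sundaram (1998).

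Color the points of $A$ independently and uniformly from $[Q]$. If $\gamma\in\Gamma(A,B)$ moves at least $\delta k$ points, the edges $\{x,\gamma x\}$ contain a forest with at least $\delta k/2$ edges. So $\gamma$ preserves colors with probability at most $Q^{-\delta k/2}\le(2\Lambda)^{-k}$. By the union bound, we may fix a coloring $\chi$ for which every color-preserving member of $\Gamma(A,B)$ moves fewer than $\delta k$ points.

Put $L=n/(4k)$ and $\lambda_x=L(1+\chi(x)/Q)$. Split $A$ into pairs. Let $\theta\in\{\pm1\}^A$ be uniform subject to having opposite signs in each pair. Define

$$p_\theta(x)=\frac{\lambda_x+4\theta_x\sqrt L}{n}\qquad(x\in A).$$

These probabilities have a sum that is at most $1/2$ and does not depend on $\theta$. Spread the remainder uniformly over $B$. For large $K$, we have $L/2\le np_\theta(x)\le3L$ on $A$. We also write $p_0$ for the distribution with $\theta=0$.

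Call $x\in A$ *good* for $N$ if $|N(x)-\lambda_x|<L/(2Q)$. Call $N$, or a sample with multiplicities $N$, *typical* if:

- $N$ is supported on $A\cup B$;
- the symbols with $N(x)>Lk^{1/3}$ are exactly those of $B$; and
- all but at most $\delta k$ symbols of $A$ are good.

**Claim 18** *For a large enough absolute constant $K$:*

*(a) Under each $p_\theta$ and under $p_0$, the sample is typical with probability at least $1-\delta$.*

*(b) If $g\in G$ and both $N$ and $gN$ are typical, then $g$ fixes at least $(1-3\delta)k$ symbols $x\in A$ with $N(x)>0$.*

*(c) Every guess of $\theta$ from $n$ samples of $p_\theta$ has at least $10\delta k$ wrong coordinates in expectation.*

**Proof** (a) We have $\mathbb E(N(x)-\lambda_x)^2\le19L$. A symbol therefore fails to be good with probability at most $76Q^2/L$. Since $L\ge\Lambda^K/4$ and $Q\le\Lambda^{5/\delta}$, this is at most $\delta^2/2$ for large $K$. By Markov's inequality, the third condition fails with probability at most $\delta/2$.

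The mean multiplicities are at most $3L$ on $A$ and at least $2Lk^{1/3}$ on $B$. By the Chernoff bound, the second condition fails with probability at most $2ke^{-\Omega(Lk^{1/3})}\le\delta/2$.

(b) The second condition gives $gB=B$. A good symbol is observed, so $g$ maps it into $A$. At least $(1-2\delta)k$ symbols $x$ are good for $N$ and have $gx$ good for $gN$. For these, $|\lambda_x-\lambda_{gx}|<L/Q$, and hence $\chi(x)=\chi(gx)$. The restriction of $g$ to them is a color-preserving member of $\Gamma(A,B)$, so it moves fewer than $\delta k$ of them.

(c) Flipping one pair changes two probabilities by $8\sqrt L/n$ each. Bounding KL divergence by $\chi^2$ divergence, the two laws of the sample have KL divergence at most $2\cdot64L/(L/2)=256$. By Fact 15(b), each coordinate is guessed wrongly with probability at least $e^{-256}/4=10\delta$. ∎

We now prove the bound on $\mathsf E_n$. If $N$ is typical, then $G_N$ permutes the finite set of observed symbols of $A$. By Claim 18(b), each of its elements fixes at least $(1-3\delta)k$ of them. By Burnside's lemma, there are at least $(1-3\delta)k$ orbits on this set. The set has at most $k$ points, so at least $(1-6\delta)k$ of these orbits are singletons. With Claim 18(a), the expected number of $x\in A$ for which $\{x\}$ is not a cell is at most $7\delta k$.

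Given an estimator, guess $\theta_x$ as the sign of $n\widehat M_{\{x\}}-\lambda_x$ when $\{x\}$ is a cell, and arbitrarily otherwise. By Claim 18(c), the expected number of wrong guesses on singleton cells is at least $3\delta k$. Each forces an estimation error of at least $4\sqrt L/n$. Hence $\mathsf E_n(G)\ge6\delta\sqrt{k/n}$.

The other two bounds of Lemma 13 are proved in Appendices C and D. For both, fix a typical *representative* $\tilde x^n$ in every pattern that contains a typical sample. This choice does not depend on $\theta$.

## Appendix C. Prediction

**Upper bound.** This is the counting argument of Orlitsky et al. (2004). Patterns with the same profile differ by a reordering of positions. They are therefore finite in number and equally likely under every $p$. Let $q$ choose a profile uniformly, and then a pattern with that profile uniformly. Then $p(\psi)/q(\psi)\le\pi_G(n)$ for every pattern $\psi$, so

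$$n\mathsf R_n(G)\le\log\pi_G(n).$$

**The prediction bound in Lemma 13.** From $\Psi^n$, form the multiplicities $\widetilde N$ of its representative, and guess $\theta_x$ as the sign of $\widetilde N(x)-\lambda_x$. If there is no representative, guess arbitrarily.

By Chebyshev's inequality, the sign of $N(x)-\lambda_x$ differs from $\theta_x$ with probability at most $3/16$. By Claim 18(a) and (b), $\widetilde N$ is defined and agrees with $N$ on all but $4\delta k$ symbols of $A$ in expectation. The error probabilities $e_x$ of our guesses thus average at most $1/4$.

Let $h_2$ be the binary entropy in nats. Independence of the pairs, Fano's inequality, and concavity give

$$n\mathsf R_n(G)\ge I(\theta;\Psi^n)\ge\frac12\sum_{x\in A}\big(\log2-h_2(e_x)\big)\ge\frac k2\big(\log2-h_2(\tfrac14)\big)\ge\frac k{16}.$$

**Proof of Theorem 4.** The upper bound follows from Theorem 2(a). Groups that are not nested were treated in Section 5.6.

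For nested groups, combine Lemmas 12(b) and 13. Take the largest even $k$ not exceeding $n^{1/(bK+1)}$ if $h=1$, or $n/(\log^{(h-1)}n)^{bK}$ if $h\ge2$. In both cases $k/n$ is at least a fixed power of $\rho_{h,w}(n)$. ∎

## Appendix D. Invariant classification

### D.1. Classification via estimation

We use the plug-in reduction of Acharya et al. (2013). Let $G'$ be $G$ acting on $\mathcal X\times\{\pm1\}$ through the first coordinate. The cells of a training sample have the form $O\times\{y\}$.

Averaging an invariant classifier over the orderings of its training sample preserves both its invariance and its error. The averaged classifier has the same output law at all points of each $O$. Given the sample, its error is therefore at least

$$\sum_O\min_yP(O\times\{y\}).$$

Our classifier estimates the combined probabilities for $G'$ and, on each $O$, chooses the class with the larger estimate. Its error exceeds the displayed sum by at most the $\ell_1$ estimation error. Thus $\mathsf C_n(G)\le\mathsf E_n(G')$.

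If $G$ has type $(h,w)$, doubling every finite alphabet in its construction shows that $G'$ has type $(h,2w)$. Theorem 2 now gives the upper bound in Theorem 5.

### D.2. Lower bound for classification

Use the construction of Appendix B.6, and let $P_\theta(x,y)=p_{y\theta}(x)/2$. The symbols have marginal distribution $p_0$. On $B$, the two classes are equally likely. At $x\in A$, the better class is $\theta_x$, and choosing the other adds $4\sqrt L/n$ to the error.

The KL divergence between two of the $P_\theta$ is the average of two divergences between the corresponding $p_{\pm\theta}$. The proof of Claim 18(c) therefore applies unchanged. On average over $\theta$ and the training sample, every classifier disagrees with $\theta$ on at least $10\delta k$ symbols of $A$.

Now define a classifier that knows $\theta$. Suppose the training symbols $x^n$ have representative $\tilde x^n$, and the test symbol equals some $x_j$ with $\tilde x_j\in A$. Then output $\theta_{\tilde x_j}$. In all other cases output $+1$. This rule is well defined, because $x^n$ and $\tilde x^n$ have the same equalities among their entries. It depends only on the pattern of the training and test symbols, so it is invariant.

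If $x^n$ is typical, write $\tilde x^n=gx^n$. The rule outputs $\theta_x$ at every observed $x\in A$ that $g$ fixes. By Claim 18(a) and (b), it disagrees with $\theta$ on at most $4\delta k$ symbols in expectation. Hence

$$\mathsf C_n(G)\ge6\delta k\cdot\frac{4\sqrt L}n=12\delta\sqrt{\frac kn}.$$

This completes the proof of Lemma 13. The choices of $k$ in Section 5.6 and Appendix C give the lower bounds in Theorem 5. ∎
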